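# Non binary LDPC codes with few non-unit labels: erasure threshold analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, for two classes of LDPC ensembles, how much a small fraction $\delta$ of non-unit edge labels can raise the iterative decoding threshold over the binary erasure channel. Labels are independent and identically distributed, and we optimize over all alphabets of size $2^p$ and all field or matrix labels. First, for regular ensembles with $3\le d_v<d_c$, the best threshold is $\epsilon_0(1+\Gamma^*\delta+o(\delta))$, with $\Gamma^*=d_v-(x+y-1)_+/(xy)$. Here $\epsilon_0$ is the binary threshold and $x,y$ are the message erasure probabilities at its critical point. Next, for ensembles limited only by a non-degenerate stability condition, such as regular cycle codes, the supremum is exactly $\epsilon_0/(1-\delta)^2$ for all small enough $\delta$. Finally, in both classes we find the slope of the threshold at $\delta=0$ for every fixed distribution of the non-unit labels.

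## I. Introduction

Binary LDPC codes recover erased data using additions only [1], [2]. Non binary LDPC codes [3] may recover more, but their decoder has to apply a label on each edge of the graph. An edge with label $1$ needs no such operation. The fraction of non-unit labels is therefore a natural measure of the extra cost.

Rathi and Urbanke [4] derived density evolution over the binary erasure channel (BEC), and a stability condition, for uniformly distributed labels. Savin [5] extended density evolution to an arbitrary label distribution $f$. He observed numerically, over $\mathbb F_4$ and $\mathbb F_8$, that nearly the best threshold can be obtained with most labels equal to $1$. This raises the following question: *if only a fraction $\delta$ of the labels may differ from $1$, what is the best threshold, and which labels should be used?*

We know of no earlier answer. The gain from optimizing $f$ was regarded as minimal in [6]. Labels were chosen through their binary images for finite length design in [7], and optimal label distributions for a different channel were found in [8]. The work [9] varies the fraction of generalized check nodes in a binary graph, which, unlike a change of labels, lowers the design rate.

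Let $\Theta(\delta)$ be the supremum of the threshold over all alphabets $\mathbb F_{2^p}$, all label groups and all $f$ with $f(1)\ge 1-\delta$. We prove the following.

- For regular ensembles with $3\le d_v<d_c$, we compute $\Theta'(0)$ (Theorem 7). The converse is uniform in the alphabet size. The optimum is approached by matrix labels, and also by field labels when $x+y<1$.
- For the stability limited ensembles defined in Section II, we compute $\Theta(\delta)$ exactly on an interval $[0,\delta_0]$ (Theorem 10). Field labels suffice.
- In both classes we compute every directional derivative of the threshold at the distribution concentrated on $1$ (Theorems 6 and 11). For example, a few labels from $\mathbb F_4$ raise the threshold of the $(3,6)$ ensemble if they are all equal. They lower it if the two non-unit values are used equally often.

Section II fixes the notation. Section III studies the binary code defined by a single label, and Section IV relates this code to density evolution. The thresholds are derived in Section V, which ends with examples.

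## II. Non binary LDPC codes

### A. Labels and messages

Let $q=2^p$ and $[p]=\{1,\dots,p\}$. We identify $\mathbb F_q$ with $\mathbb F_2^p$ through an arbitrary basis $e_1,\dots,e_p$. As in [5], labels belong to a group acting linearly on this space, so every label acts as an invertible binary matrix.

The $i$-th bits of all symbols form *plane* $i$. For $Z\subseteq[p]$, the *coordinate subspace* $\langle Z\rangle$ is spanned by the $e_i$ with $i\in Z$, and we call it *erased* in these planes. For a subspace $V$, we write $\operatorname{supp}V$ for the set of planes in which some vector of $V$ is non zero.

The edge degree polynomials are $\lambda$ and $\rho$, and all degrees are at least $2$. Bits are sent over BEC($\epsilon$). With the all-zero codeword, messages are subspaces, and one iteration reads [5]
$$A'=\mathcal E\cap\bigcap_m h_m^{-1}\sum_n h_{m,n}A_{m,n}.\tag{1}$$
Here $\mathcal E$ is the coordinate subspace of the erased bits of the root, $m$ runs over its child checks, and the inputs $A_{m,n}$ are independent. Equivalently, a message is the set of root values of all *valid assignments* on the computation tree. These are the assignments that satisfy the checks and lie in the subspaces given by the channel and the inputs.

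We start from $A^{(0)}=\mathbb F_q$. On the infinite tree the messages $A^{(\ell)}$ decrease to a limit $A^\infty$, whose law is invariant under (1). Decoding *succeeds* if $A^\infty=\{0\}$ almost surely. This property is monotone in $\epsilon$, and the threshold is the supremum of the $\epsilon$ for which it holds.

Any $f$ with $f(1)\ge1-\delta$ can be sampled as follows. Each edge is *marked* independently with probability $\delta$. Unmarked edges get the label $1$, and marked edges get independent labels from some distribution $g$. We denote the threshold by $p_{\rm th}(\delta,g)$, so that
$$\Theta(\delta)=\sup_{p,\,g}\ p_{\rm th}(\delta,g).$$

### B. The underlying binary ensemble

Put $\psi(t)=1-\rho(1-t)$ and $F_\epsilon(t)=\epsilon\lambda(\psi(t))$. The binary threshold $\epsilon_0$ is the largest $\epsilon$ such that $F_\epsilon(t)\le t$ on $[0,1]$ [1], [2]. We consider two classes.

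**Class R** consists of the $(d_v,d_c)$-regular ensembles with $3\le d_v<d_c$. The ratio $t/\lambda(\psi(t))$ is then a positive combination of powers of $\psi(t)$, hence strictly convex in $\log\psi(t)$. It tends to infinity at $0$. So $F_{\epsilon_0}$ has exactly one non zero fixed point $x$, and $x\le\epsilon_0<1$. We put $y=\psi(x)$. Then
$$F'_{\epsilon_0}(x)=(d_v-1)(d_c-1)\,\frac xy\,\frac{1-y}{1-x}=1,\tag{2}$$
and the iterates $F^\ell_{\epsilon_0}(1)$ decrease to $x$.

**Class S** consists of the *stability limited* ensembles. For these, $\epsilon_0<1$, $\epsilon_0\lambda_2\rho'(1)=1$, and $F_{\epsilon_0}(t)\le t-c_0t^2$ on $[0,1]$ for some $c_0>0$. The class contains the $(2,d_c)$-regular ensembles with $d_c\ge3$. It also contains the example $\lambda=(X+X^4)/2$, $\rho=X^5$ of [4], [5], where expanding $t$ in powers of $\psi(t)$ up to order six gives $c_0=0.005$.

**Lemma 1.** *Let $\delta\to0$ and $\epsilon\to\epsilon_0$. Every accumulation point of $t=\Pr(i\in\operatorname{supp}A^\infty)$ is a fixed point of $F_{\epsilon_0}$.*

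*Proof.* Enlarge each input $A$ of (1) to $\langle\operatorname{supp}A\rangle$. If no edge is marked, (1) becomes the binary rule in each plane. Hence $t\le F_\epsilon(t)+O(\delta)$, while $F_{\epsilon_0}(t)\le t$. ∎

## III. Decoding across one label

In Sections III and IV the ensemble is in class R.

An edge with label $h$ has two *ends*: the symbol $u$ of its variable node and the symbol $v=hu$ entering its check node. The pairs $(u,v)$ form a binary code $C_h$ of length $2p$ and dimension $p$. Its coordinates $u_i,v_i$ lie in plane $i$.

Let $W$ be a set of coordinates, regarded as erased. We use the following notation:

- $W_S$ is the part of $W$ lying in the planes of $S\subseteq[p]$;
- $\varphi_w(W)=1$ if some word of $C_h$ is supported in $W\cup\{w\}$ and equals $1$ at $w$, and $\varphi_w(W)=0$ otherwise;
- $\widetilde W$ contains each $u_j$ with probability $x$ and each $v_j$ with probability $y$, all independently.

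Let $h$ have law $g$, independently of $\widetilde W$. For $i\in S$ define
$$a_i(S)=\mathbb E\,\varphi_{u_i}(\widetilde W_S),\qquad b_i(S)=\mathbb E\,\varphi_{v_i}(\widetilde W_S),$$
$$G_i(S)=d_v-(d_v-1)\frac{a_i(S)}y-\frac{b_i(S)}x.\tag{3}$$
Thus $a_i$ and $b_i$ are extrinsic erasure probabilities, in the sense of [10], when the planes outside $S$ are known. The *gain* $G_i(S)$ is non increasing in $S$, and it vanishes for the unit label.

Given a total order on the planes, let $S_i$ consist of $i$ and all later planes. For a coordinate $w$ of plane $i$, put
$$\chi_w(W)=\mathbf 1\{w\in W\}\,\varphi_w(W_{S_i}).$$
Part (a) below is a rank count of the kind underlying the area theorem [10].

**Lemma 2.** *For every $h$ and every order:*

*(a) $\sum_w\chi_w(W)\ge|W|-p$;*

*(b) $\sum_i|\chi_{u_i}(W)-\chi_{u_i}(W')|\le2|W\triangle W'|$, and likewise for the $v_i$.*

*Proof.* (a) Let $w\in W$ lie in plane $i$, with $\chi_w(W)=0$. Then there is a dual word whose support meets $W_{S_i}$ exactly in $w$. The dual words so obtained are linearly independent. Indeed, in any subfamily choose a $w$ in the latest plane; only its own word is non zero at $w$. Hence there are at most $p$ such coordinates.

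(b) It suffices to take $W'=W\cup\{w\}$, so that no term decreases. Suppose that the term increases for two planes, $i$ before $i'$, with $u_i,u_{i'}\ne w$. The two words witnessing the increases both equal $1$ at $w$. Their sum is supported in $W_{S_i}$ and equals $1$ at $u_i$, which contradicts $\chi_{u_i}(W)=0$. So at most one term increases, besides that of $w$ itself. ∎

**Corollary 3.** *For every $p$, every $g$ and every order,*
$$\frac1p\sum_iG_i(S_i)\le\Gamma^*:=d_v-\frac{(x+y-1)_+}{xy}.$$

*Proof.* Since $\varphi_w(W)$ does not depend on whether $w\in W$, the expectation of Lemma 2(a) gives
$$\sum_i\big(xa_i(S_i)+yb_i(S_i)\big)\ge p(x+y-1)_+.$$
Moreover $xy(d_v-G_i)\ge xa_i+yb_i$. ∎

## IV. Density evolution

Consider the computation tree of $k$ iterations. Let its leaves send independent copies of $\langle Z\rangle$, where $Z$ is a random subset of $[p]$, and call the root message $A[Z]$. Write $\Pr_\varnothing$ for the law when no edge is marked, and $\Pr_\sigma$ when only the edge $\sigma$ is marked.

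Let $\Omega$ be either of the events
$$\Omega_i^-=\{e_i\in A[Z]\},\qquad\Omega_i^+=\{i\in\operatorname{supp}A[Z]\}.$$
Expanding in the number of marks gives
$$\Pr(\Omega)=F^k_\epsilon\big(\Pr(i\in Z)\big)+\delta\sum_\sigma\big[\Pr\nolimits_\sigma(\Omega)-\Pr\nolimits_\varnothing(\Omega)\big]+O(\delta^2).\tag{4}$$
The constant depends only on the size of the tree. We denote by $D_i^\pm(Z)$ the sum in (4) for $\Omega_i^\pm$, evaluated at $\epsilon=\epsilon_0$.

The next estimate is uniform in $p$ and allows any dependence between the planes of $Z$.

**Proposition 4.** *For every $\eta>0$ there is $k=k(\eta,d_v,d_c)$ with the following property. For every $p$, every $g$, every order, every $Z$ with $\Pr(j\in Z)=x$ for all $j$, and either sign,*
$$\sum_i\left|\frac{D_i^\pm(Z\cap S_i)}{kx}+G_i(S_i)\right|\le\eta p.$$

*Proof.* **Cutting the marked edge.** If we drop the constraint $v=hu$ on $\sigma$, the remaining constraints split over the planes. Consider the path from the root to $\sigma$. The messages entering it from children off the path are its *side messages*. The end of $\sigma$ nearer to the root is its *upper end*.

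In a given plane, a variable node of the path is *transparent* if its channel bit and its side messages are erased. A check node is transparent if none of its side messages is erased. A transparent node forces the bits on its two path edges to be equal. Any other variable node forces both to be zero, and any other check node leaves both free.

Call plane $i$ *linked* if the whole path is transparent in it. If it is not linked, both events $\Omega_i^\pm$ hold exactly when the first non transparent node is a check, whatever the label of $\sigma$. If it is linked and $\sigma$ is unmarked, both hold exactly when the message from below $\sigma$ is erased in plane $i$.

In plane $i$, upward messages from variable and check nodes are erased with probabilities $x$ and $y$. These nodes are transparent with probabilities $x/y$ and $(1-y)/(1-x)$. Consider the edges of the $\ell$-th iteration, counted from the root. By (2), the expected number of linked edges with upper end $u$ is $(d_v-1)x/y$. For upper end $v$ it is $1$. Therefore
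$$D_i^\pm(Z\cap S_i)=\sum_{\ell=1}^k\Big[(d_v-1)\frac xy\,(a^\pm_{i,\ell}-y)+(b^\pm_{i,\ell}-x)\Big],\tag{5}$$
where $a^\pm_{i,\ell}$ and $b^\pm_{i,\ell}$ are the values of $\Pr_\sigma(\Omega_i^\pm\mid i\text{ linked})$ for the two kinds of edges.

With $a_i(S_i)$ and $b_i(S_i)$ in their place, the bracket equals $-xG_i(S_i)$. We show that $p^{-1}\sum_i|a^\pm_{i,\ell}-a_i(S_i)|$ is as small as we wish for $r\le\ell\le k-R$, with suitable constants $r$ and $R$. The proof for $b$ is the same, with $u,x$ and $v,y$ exchanged. The other brackets are bounded and number at most $r+R$, so a large $k$ then completes the proof.

**Restricting to a window.** The *window* is the lowest part of the path that starts at a variable node, say $n$, and contains $r$ variable nodes. Let $L_j$ indicate that it is transparent in plane $j$. With the full input $Z$, the probability $\pi_r=\Pr(L_j=1)$ is positive and tends to $0$ as $r\to\infty$.

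Still with input $Z$, define two sets $W^-\subseteq W^+$ of coordinates of $C_h$.

- Both contain $v_j$ exactly when the message from below $\sigma$ is erased in plane $j$.
- $W^+$ contains $u_j$ when this bit can equal $1$ under the constraints of the subtree rooted at $n$, with $\sigma$ cut.
- $W^-$ contains $u_j$ when it can do so while the symbol at $n$ is zero.

Replacing $Z$ by $Z\cap S_i$ replaces $W^\pm$ by $W^\pm_{S_i}$. Indeed, in a plane outside $S_i$ the side messages and the lower message vanish, and every variable node of the path has a side message because $d_v\ge3$. For this input, if plane $i$ is linked,
$$\varphi_{u_i}(W^-_{S_i})\le\mathbf 1_{\Omega_i^-}\le\mathbf 1_{\Omega_i^+}\le\varphi_{u_i}(W^+_{S_i}).\tag{6}$$
For the first inequality, extend the witnessing word by ones along the path in plane $i$, and with zero at and above $n$ in the other planes. For the last, restrict a valid assignment to $\sigma$.

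Let $W$ be either of $W^\pm$, and put $\phi_i=\varphi_{u_i}(W_{S_i})$. Transparency above the window is independent of the subtree of $n$. By (6), it is enough to compare $\mathbb E[\phi_i\mid L_i=1]$ with $a_i(S_i)$.

We also have
$$|\Pr(u_j\in W)-x|\le\pi_r.\tag{7}$$
To see this, send to $n$ from above an independent message erased with probability $y$. The downward messages in the window are then erased with probabilities $x$ and $y$ alternately. So $x$ lies between $\Pr(u_j\in W^-)$ and $\Pr(u_j\in W^+)$, and these two events differ only if $L_j=1$.

**Decoupling the planes.** A star denotes a quantity computed with the same channel erasures but with all leaves fully erased. In any one plane, the side messages of the window and the lower message can only grow under this change. Each of them results from at least $R$ iterations, and $F^R_{\epsilon_0}(1)\to x$. So, in that plane, they all equal their starred versions outside an event of probability at most $\theta=\theta(r,R)$, where $\theta\to0$ as $R\to\infty$.

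The variable $\phi_i$ does not depend on whether $u_i\in W$. It is thus a function of $h$, the leaves, the channel in the other planes, and the channel in plane $i$ below $\sigma$. The variables $L_i^*$ and $\mathbf 1\{u_i\in W^*\}$ depend only on the remaining channel bits of plane $i$. They are therefore independent of $\phi_i$. With (7), this gives
$$|\mathbb E[L_i\phi_i]-\pi_r\mathbb E\phi_i|\le2\theta,\qquad|\mathbb E\chi_{u_i}(W)-x\,\mathbb E\phi_i|\le2\theta+\pi_r.$$

The set $W^*$ has independent coordinates and is independent of $h$. Hence we can couple $W$ with $\widetilde W$, keeping $\widetilde W$ independent of $h$, so that $\mathbb E|W\triangle\widetilde W|\le2p(2\theta+\pi_r)$. Lemma 2(b) yields
$$\sum_i|\mathbb E\chi_{u_i}(W)-xa_i(S_i)|\le4p(2\theta+\pi_r).$$
Combining the three estimates,
$$\frac1p\sum_i\big|\mathbb E[\phi_i\mid L_i=1]-a_i(S_i)\big|\le\frac{2\theta}{\pi_r}+\frac{5(2\theta+\pi_r)}x.$$
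It remains to choose $r$ large, and then $R$ large. ∎

Successful decoding supplies both an order and an input to which this estimate applies.

**Proposition 5.** *If decoding succeeds, then for every $k$ there are an order and a random set $Z$ such that, for all $i$,*
$$\Pr(i\in Z)=x\qquad\text{and}\qquad\Pr\big(e_i\in A[Z\cap S_i]\big)<x.$$

*Proof.* Let $\tau_j$ be the last integer $\tau\ge0$ with $\Pr(e_j\in A^{(k\tau)})\ge x$. Order the planes by increasing $\tau_j$. On one infinite tree, form the set $\{j:e_j\in A^{(k\tau_j)}\}$. Delete elements at random to obtain a set $Z$ with all marginals equal to $x$.

Messages decrease with the iterations, so $\langle Z\cap S_i\rangle\subseteq A^{(k\tau_i)}$. Hence
$$\Pr(e_i\in A[Z\cap S_i])\le\Pr(e_i\in A^{(k\tau_i+k)})<x.\qquad∎$$

## V. Thresholds

### A. Regular ensembles

**Theorem 6.** *In class R, for fixed $p$ and $g$, as $\delta\to0$,*
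$$p_{\rm th}(\delta,g)=\epsilon_0\big(1+\Gamma(g)\delta+o(\delta)\big),\qquad\Gamma(g)=\min_{\varnothing\ne S\subseteq[p]}\ \max_{i\in S}\ G_i(S).$$

*Proof.* For any order, the first element $i$ of a set $S$ satisfies $S\subseteq S_i$. Consequently
$$\Gamma(g)\ge\min_iG_i(S_i).\tag{8}$$

Let $\epsilon=\epsilon_0(1+c\delta)$ with $c\ne\Gamma(g)$. Choose $\eta$ with $\eta p<|c-\Gamma(g)|$, and take $k$ from Proposition 4. By (2), as $\delta\to0$ and $t\to x$,
$$F^k_\epsilon(t)=F^k_{\epsilon_0}(t)+kxc\delta+o(\delta).\tag{9}$$
Since $p$ is fixed, replacing $\epsilon$ by $\epsilon_0$ changes the sum in (4) by $O(\delta)$, uniformly in $Z$.

Suppose that $c>\Gamma(g)$ and that decoding succeeds. Take the order and the set $Z$ of Proposition 5. By (8), some $i$ has $G_i(S_i)\le\Gamma(g)$. Then (4), (9) and Proposition 4 give
$$x>x+kx\delta\big(c-\Gamma(g)-\eta p-o(1)\big),$$
which is false for small $\delta$.

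Suppose that $c<\Gamma(g)$ and that decoding fails along a sequence $\delta\to0$. Pass to a subsequence along which $Z=\operatorname{supp}A^\infty$ converges in law to some $Z_0$. By Lemma 1, the marginals of $Z_0$ equal $x$ on a set $S$ and $0$ elsewhere.

If $S$ is empty, then $\pi=\Pr(A^\infty\ne\{0\})$ tends to $0$. But (1) gives $\pi\le((d_c-1)\pi)^{d_v-1}$, so eventually $\pi=0$, a contradiction.

Otherwise choose $i\in S$ with $G_i(S)\ge\Gamma(g)$, and an order with $S_i=S$. Apply Proposition 4 to $Z_0$, completed by independent elements outside $S$. With $t=\Pr(i\in Z)$, the invariance of the law of $A^\infty$ gives
$$t\le\Pr(i\in\operatorname{supp}A[Z])\le t+kx\delta\big(c-\Gamma(g)+\eta p+o(1)\big).$$
This is again false for small $\delta$. ∎

The formula reflects the fact that the planes cross the critical point one after another. Decoding stalls when no remaining plane has enough gain.

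**Theorem 7.** *In class R, $\sup_{p,g}\Gamma(g)=\Gamma^*$, and as $\delta\to0$,*
$$\Theta(\delta)=\epsilon_0\left[1+\Big(d_v-\frac{(x+y-1)_+}{xy}\Big)\delta+o(\delta)\right].$$

Since $x+y-1<xy$, we have $d_v-1<\Gamma^*\le d_v$.

*Proof.* **Converse.** Fix $c>\Gamma^*$ and $0<\eta<c-\Gamma^*$, and take $k$ from Proposition 4. Suppose that decoding succeeds at $\epsilon=\epsilon_0(1+c\delta)$ for some $p$ and $g$, which may depend on $\delta$. Take the order and the set $Z$ of Proposition 5.

To bound $\Pr(e_i\in A[Z\cap S_i])$ from below, reduce the channel erasure probability to $\epsilon_0$ in every plane except $i$. Expansion (4) still holds. Its sum now differs from $D_i^-(Z\cap S_i)$ by $O(\delta)$ uniformly in $p$, because only one plane has erasure probability other than $\epsilon_0$. Hence
$$0>kxc\delta+\delta D_i^-(Z\cap S_i)-O(\delta^2),$$
with a constant independent of $p$, $g$, $Z$ and $i$.

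Average over $i$. Proposition 4 and Corollary 3 give $0>c-\Gamma^*-\eta-O(\delta)$. This is impossible below a value of $\delta$ that does not depend on $p$ or $g$.

**Construction.** By Theorem 6 and (8), it remains to find $g$ and an order for which every $G_i(S_i)$ is at least $\Gamma^*$, up to an arbitrarily small error. We store part of the image of each block of $u$ in the preceding block. This borrows the chaining idea of [11] and the idea of a seeded decoding wave [12].

Choose rationals $s,\gamma$ and an integer $T\ge2$ such that
$$\frac{(x+y-1)_+}y<s<s+\gamma<1,\qquad T\gamma(1-x)(1-y)>1.$$
Let $K\to\infty$ with $sK$ and $\gamma K$ integers. Divide the planes into consecutive blocks $P_1,\dots,P_T$ of size $K$, followed by a block $J$ of size $T\gamma K$. Write $u=(u^1,\dots,u^T,u^J)$ and put
$$z^m=R_mu^m\quad(1\le m\le T),\qquad z^J=u^J+\Phi u^1.$$
The $R_m$ are uniform invertible matrices and $\Phi$ is a uniform matrix, all independent. The vector $v=hu$ is the following rearrangement of $z$:

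- of the bits of $z^m$, $sK$ go to $P_{m-1}$ (where $P_0=P_T$), $\gamma K$ go to $J$, and the rest go to $P_m$;
- of the bits of $z^J$, $\gamma K$ go to each $P_m$;
- inside each $P_m$, the bits are placed in uniformly random order.

Each block receives the right number of bits, and $h$ is invertible.

Let $i\in P_m$, and erase $\widetilde W_{S_i}\cup\{u_i,v_i\}$. We claim that $u^m$ is determined with probability $1-o(1)$, uniformly in $i$.

If $m=1$, then with high probability both $u^J$ and $z^J$ are known at $T\gamma(1-x)(1-y)K-o(K)$ or more indices. These give independent uniform linear equations in the $K$ bits of $u^1$. By the choice of $T$, they have rank $K$ with probability $1-o(1)$.

If $m\ge2$, the block $P_{m-1}$ is entirely known. With high probability, at least $(1-y+sy)K-o(K)$ bits of $z^m$ are then known, and at most $xK+o(K)$ bits of $u^m$ are erased. The image under $R_m$ of a fixed non zero vector vanishes on $j$ given positions with probability at most $2^{-j}$. Since $1-y+sy>x$, the union bound proves the claim.

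Thus $a_i(S_i)=o(1)$. The bit $v_i$ belongs to $z^m$ with probability $1-s-\gamma$, so $b_i(S_i)\le s+\gamma+o(1)$. For $i\in J$, the known blocks contain $u^1,\dots,u^T$ and $z^J$, so $a_i(S_i)=b_i(S_i)=0$. Therefore
$$\Gamma(g)\ge d_v-\frac{s+\gamma}x-o(1).$$
Finally, let $s$ decrease to $(x+y-1)_+/y$ and $\gamma$ to $0$. ∎

**Corollary 8.** *In class R, let $g$ be uniform on $\mathbb F_q^*$, with any choice of bases, and let $q\to\infty$. If $x+y<1$, then $\Gamma(g)\to d_v=\Gamma^*$. If $x+y>1$, then $\Gamma(g)\to d_v-(d_v-1)/y-1/x<0$, which is the infimum of $\Gamma$ over all label distributions.*

*Proof.* For $u\ne0$, the vector $hu$ is uniform among the non zero vectors. So $C_h$ has a non zero word supported in a given set $W$ with probability at most $2^{|W|}/(q-1)$. If $x+y<1$, all $a_i(S)$ and $b_i(S)$ therefore tend to $0$ uniformly.

The same bound holds for the dual code $\{(h^{\mathsf T}z,z)\}$, since $h\mapsto h^{\mathsf T}z$ is a linear bijection for $z\ne0$. If $x+y>1$, apply it to the unerased coordinates together with $u_i$ or $v_i$. It shows that $a_i([p])$ and $b_i([p])$ tend to $1$ uniformly, which minimizes (3). ∎

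### B. Stability limited ensembles

Define the $p\times p$ matrix $M$ by $M_{ij}=g\{h:he_j=e_i\}$. Let $\mu(g)\ge0$ be the largest eigenvalue of $M+M^{\mathsf T}$. The following bound uses the usual linearization argument [2], [4].

**Proposition 9.** *In class S, for all $p$, $g$ and $\delta<1$,*
$$p_{\rm th}(\delta,g)\le\frac{\epsilon_0}{(1-\delta)^2+\delta(1-\delta)\mu(g)}.$$

*Proof.* Let $\xi_i=\Pr(e_i\in A^{(\ell)})$. Keep in (1) only roots of degree two and paths with at most one mark. The next value of $\xi_i$ is then at least
$$\Psi_i(\xi)=\epsilon\lambda_2\Big[(1-\delta)\,\psi\big((1-\delta)\xi_i+\delta(M\xi)_i\big)+\delta\sum_jM_{ji}\,\psi\big((1-\delta)\xi_j\big)\Big].$$
The map $\Psi$ is monotone, and its Jacobian at $0$ is
$$\frac\epsilon{\epsilon_0}\big[(1-\delta)^2I+\delta(1-\delta)(M+M^{\mathsf T})\big].$$
Above the stated bound, this matrix has a non negative eigenvector $\zeta$ with eigenvalue larger than $1$. After scaling $\zeta$ down, $\Psi(\zeta)\ge\zeta$. By induction, $\xi\ge\zeta$ at every iteration. ∎

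**Theorem 10.** *For every ensemble in class S there is $\delta_0>0$ such that*
$$\Theta(\delta)=\frac{\epsilon_0}{(1-\delta)^2}\qquad(0\le\delta\le\delta_0).$$
*This value is approached as $q\to\infty$ with $g$ uniform on $\mathbb F_q^*$, for any choice of bases.*

*Proof.* Proposition 9 gives the upper bound. For the lower bound, fix $\bar\epsilon\in(\epsilon_0,\sqrt{\epsilon_0})$ and put $\theta=(1-\bar\epsilon)/3$. Take $\delta_0\le1/2$ with $\epsilon_0/(1-\delta_0)^2\le\bar\epsilon$. Let
$$\epsilon=(1-\gamma)\frac{\epsilon_0}{(1-\delta)^2},\qquad0<\gamma\le\tfrac12.$$
For $Z=\operatorname{supp}A^\infty$, put
$$t_i=\Pr(i\in Z),\qquad m_j=\mathbb E\big[(|Z|/p)^j\big],\qquad Q=\frac1p\sum_it_i^2\ge m_1^2.$$
Below, $C$ denotes constants independent of $p,\delta,\gamma$, and $o(1)$ refers to $p\to\infty$.

Apply (1) to independent copies of $A^\infty$. Let $A^\circ$ be the output obtained when each input $A$ is enlarged to $\langle\operatorname{supp}A\rangle$ and each marked edge carries $\{0\}$. We first bound $\beta=\Pr(A'\not\subseteq A^\circ)$. This event requires a mark and a non zero input, and the latter has probability at most $Cpm_1$.

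Suppose that the supports of the inputs have total size at most $\theta p$, and that $\dim\mathcal E\le(\bar\epsilon+\theta)p$. There are then at most $2^{(1-\theta)p}$ assignments to consider. An assignment that is non zero on a marked edge satisfies the check of that edge with probability at most $1/(q-1)$. So, except with probability $2^{1-\theta p}$, all valid assignments vanish on the marked edges, and $A'\subseteq A^\circ$.

The first assumption fails with probability at most $Cm_2$, independently of the marks given the degrees. The second fails with probability at most $e^{-2\theta^2p}$, independently of the inputs. Hence
$$\beta\le C\delta m_2+o(1)m_1.\tag{10}$$

Since $\lambda((1-\delta)t)\le(1-\delta)\lambda(t)$,
$$\Pr(i\in\operatorname{supp}A^\circ)=\epsilon\lambda\big((1-\delta)\psi((1-\delta)t_i)\big)\le(1-\gamma)t_i-\frac{c_0}4t_i^2.$$
Averaging over $i$ gives
$$\gamma m_1+\frac{c_0}4Q\le\beta.\tag{11}$$

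Now suppose that distinct planes $i,j$ both lie in $\operatorname{supp}A^\circ$. One possibility is that two different inputs have $i$ and $j$ in their respective supports. Otherwise the root has degree two, both channel bits are erased, and one input has both planes in its support. As $\lambda_2\rho'(1)=1/\epsilon_0$, summing over $i,j$ gives
$$m_2\le\frac{\bar\epsilon^2}{\epsilon_0}m_2+Cm_1^2+\frac{m_1}p+\beta.$$

We have $\bar\epsilon^2<\epsilon_0$. For small $\delta_0$, this inequality and (10) imply $m_2\le CQ+o(1)m_1$, and then $\beta\le C\delta Q+o(1)m_1$. Decrease $\delta_0$ so that $C\delta_0\le c_0/4$. Now (11) gives $\gamma m_1\le o(1)m_1$, so $m_1=0$ for large $p$. Since $\delta_0$ does not depend on $\gamma$, the theorem follows. ∎

**Theorem 11.** *In class S, for fixed $p$ and $g$, as $\delta\to0$,*
$$p_{\rm th}(\delta,g)=\epsilon_0\big(1+(2-\mu(g))\delta+o(\delta)\big).$$

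*Proof.* By Proposition 9, we need only prove success at $\epsilon=\epsilon_0(1+c\delta)$ for $c<2-\mu(g)$ and small $\delta$. Let $A=A^\infty$, $\xi_i=\Pr(e_i\in A)$ and $\pi=\Pr(A\ne\{0\})$. By Lemma 1, $\pi\to0$.

A *circuit* of $A$ is a non zero vector of minimal support. Circuits span $A$, so $A$ is a coordinate subspace unless it has a circuit of weight at least two. Let $\nu$ be the expected number of such circuits. Let $\nu'$ be the expected number of pairs of planes in $\operatorname{supp}A$.

With no mark and a single non zero input $A_1$, the output of (1) is $A_1\cap\mathcal E$ if the root has degree two, and $\{0\}$ otherwise. The circuits of $A_1\cap\mathcal E$ are the circuits of $A_1$ lying in $\mathcal E$. Also, with no mark, coordinate inputs give a coordinate output. Hence
$$\nu\le\frac{\epsilon^2}{\epsilon_0}\nu+O(\nu\pi+\delta\pi),\qquad\nu'\le\frac{\epsilon^2}{\epsilon_0}\nu'+O(\pi^2+\delta\pi).$$
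Since $\epsilon^2/\epsilon_0\to\epsilon_0<1$, we get $\nu=O(\delta\pi)$ and $\nu'=o(\pi)$. In particular, $\pi\le\sum_i\xi_i+\nu'$ gives $\pi=O(\|\xi\|)$.

Expand one iteration in the number of marks, with remainder $O(\delta^2\pi)$. The term without marks is $F_\epsilon(\xi_i)+O(\nu\pi)$. In the coefficient of $\delta$ we may assume, up to $o(\pi)$, that exactly one input is non zero and that it equals some $\langle\{j\}\rangle$. Only the two edges joining it to a root of degree two then matter. They contribute $M$ and $M^{\mathsf T}$ in place of $I$. Using $F_\epsilon(t)\le(1+c\delta)t$, we obtain
$$0\le\big[(M+M^{\mathsf T}+(c-2)I)\xi\big]_i+o(\pi).$$
The inner product with $\xi$ gives $0\le(\mu(g)+c-2+o(1))\|\xi\|^2$. So $\xi=0$ and $\pi=0$ for small $\delta$. ∎

### C. Examples

Take $\mathbb F_4$ with basis $(1,\omega)$. The label $\omega$ gives $v_1=u_2$ and $v_2=u_1+u_2$. In class R, either plane determines the whole word, so $G_i(\{i\})=d_v$. From (3),
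$$G_1(\{1,2\})=(1-y)(1-d_vx),\qquad G_2(\{1,2\})=(1-x)(d_v-1-d_vy).$$
The label $\omega^2$ exchanges these two values. Thus $\Gamma(g)$ is their maximum when only $\omega$ is used, and their mean when $\omega$ and $\omega^2$ are equally likely. Table I lists the resulting slopes and the optimal one.

**Table I.** Slope of the threshold at $\delta=0$.

| $(d_v,d_c)$ | $\epsilon_0$ | $x$ | $y$ | $\omega$ only | $\omega,\omega^2$ equally | optimum $\epsilon_0\Gamma^*$ |
|---|---|---|---|---|---|---|
| (3,4) | 0.6474 | 0.4417 | 0.8260 | −0.037 | −0.105 | 1.467 |
| (3,6) | 0.4294 | 0.2606 | 0.7790 | +0.021 | −0.043 | 1.205 |
| (3,9) | 0.2828 | 0.1608 | 0.7541 | +0.036 | −0.013 | 0.849 |
| (4,8) | 0.3834 | 0.2636 | 0.8826 | −0.002 | −0.076 | 1.293 |

The negative slopes in the first row agree with the finding of [5] that constant labels are best for the $(3,4)$ ensemble over $\mathbb F_4$. The last column shows that this fails for matrix labels over larger alphabets. In [4], passing to four symbols with uniform labels was observed to lower the threshold when there are no variable nodes of degree two. The second and third rows show that non uniform labels can raise it.

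In class S, every $g$ supported on $\{\omega,\omega^2\}$ has $\mu(g)=1$. For $\lambda=(X+X^4)/2$, $\rho=X^5$ and $f(1)=0.97$, the first order value from Theorem 11 is $0.412$, and Proposition 9 gives the upper bound $0.4124$. The value computed in [5] is $0.4121$. The optimal slope $2\epsilon_0$ is already attained over $\mathbb F_8$, with basis $(1,\alpha,\alpha^2)$, by the single label $\alpha^3$, for which $M=0$.

## VI. Conclusions

We determined the best erasure threshold obtainable with a fraction $\delta$ of non-unit labels. The result is exact for small $\delta$ in the stability limited case, and exact to first order for regular ensembles with $3\le d_v<d_c$. For the latter, uniformly distributed labels from a large field give asymptotically the best slope when $x+y<1$ and the worst when $x+y>1$.

Three questions remain open. Our optimal labels for $x+y\ge1$ are matrices, and we do not know whether field labels can match them. We have not treated irregular ensembles outside class S. We have also not determined $\Theta(\delta)$ for larger $\delta$.

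## References

[1] M. G. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. A. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[2] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[3] M. C. Davey and D. J. C. MacKay, "Low density parity check codes over GF(q)," *IEEE Commun. Lett.*, vol. 2, 1998.

[4] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," arXiv:cs/0511100, 2005.

[5] V. Savin, "Non binary LDPC codes over the binary erasure channel: density evolution analysis," arXiv:0810.4404, 2008.

[6] M. Gorgoglione, V. Savin and D. Declercq, "Optimized puncturing distributions for irregular non-binary LDPC codes," arXiv:1004.5216, 2010.

[7] C. Poulliat, M. Fossorier and D. Declercq, "Design of regular $(2,d_c)$-LDPC codes over GF(q) using their binary images," *IEEE Trans. Commun.*, vol. 56, 2008.

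[8] R. Cohen, N. Raviv and Y. Cassuto, "LDPC codes over the q-ary multi-bit channel," arXiv:1706.09146, 2017.

[9] Y. Liu, P. M. Olmos and T. Koch, "A probabilistic peeling decoder to efficiently analyze generalized LDPC codes over the BEC," arXiv:1709.00873, 2017.

[10] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] S. H. Hassani and R. Urbanke, "Universal polar codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[12] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
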